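# On Self-Consistent Weights for Multivariate Sign Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**: Weighted sign estimators of dispersion give more weight to peripheral observations, but what counts as peripheral depends on the dispersion being estimated. We ask which weights can be computed from the estimate they produce, and what this feedback does to accuracy. Weights based on ranks of Mahalanobis distances give a unique estimator, defined by a geodesically convex problem, when they increase with peripherality. Otherwise uniqueness can fail. For every monotone weight rule satisfying a size condition, we prove the optimal operator norm error $\sqrt{p/n}$ as soon as $n\ge Cp$, with no assumption on the radial distribution. Normal scores give an exactly affine equivariant estimator that has this guarantee and is asymptotically at least as efficient as the sample covariance matrix at every regular elliptical distribution. We also find its breakdown point. In contrast, freezing the weights at their population values is less efficient than using no weights.

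## 1 Introduction

The *sign* of a nonzero vector $x\in\mathbb R^p$, $p\ge2$, is $S(x)=x/|x|$. We write $\mathbb S(x)=S(x)S(x)^T$. Suppose that $x_i=X_i-\mu$, $i=1,\dots,n$, are centered observations and that $w$ is a probability vector. A *shape matrix*, that is, a positive definite matrix of determinant one, may be fitted by requiring the weighted standardized signs to be isotropic:

$$
M_w(V):=\sum_{i=1}^n w_i\,\mathbb S(V^{-1/2}x_i)-p^{-1}\mathbb I=0. \tag{1}
$$

Equal weights give the estimator of Tyler (1987). It is insensitive to heavy tails, but its Gaussian efficiency is only $p/(p+2)$. To recover efficiency, Majumdar and Chatterjee (2019) multiply each sign by a measure of peripherality $W(X_i,\mathbb F)$ derived from a data depth. Up to normalization, their affine equivariant dispersion $\Sigma_*$ corresponds to (1) with $w_i\propto W^2(X_i,\mathbb F)$.

At an elliptical distribution these weights are increasing functions of the true Mahalanobis distance, or equivalently of its population rank. They therefore depend on the matrix being estimated. We ask: *which weights can be computed from the solution of (1) itself, and does this feedback help or hurt?*

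The relevant property turns out to be the one that distinguishes the proposal of Majumdar and Chatterjee from the usual downweighting of outliers: their weights increase outwards. Our main result, Theorem 3.1, shows that monotone feedback preserves the optimal finite sample rate in operator norm, whatever the radii of the observations. The weights may be discontinuous and may depend on all $n$ distances at once. The leading example is

$$
\hat V_K=\mathop{\rm argmin}_{\det V=1}\ \sum_{k=1}^n a_k\,y_{(k)}(V),\qquad y_i(V)=\log x_i^TV^{-1}x_i,\qquad a_k=\int_{(k-1)/n}^{k/n}K. \tag{2}
$$

Here $y_{(1)}\le\dots\le y_{(n)}$ are order statistics, and $K$ is a positive nondecreasing function on $(0,1)$ with integral one.

Two lines of earlier work are closest to ours. Hallin, Oja and Paindaveine (2006) considered minimizing the norm of the left side of (1) with rank weights. They observed that this criterion is discontinuous, with no evident convexity, and left its root-$n$ consistency open. They constructed a one-step estimator instead, which with normal scores asymptotically dominates the sample covariance matrix by an inequality of Paindaveine (2006). That estimator needs a pilot and an estimated cross-information constant, and it is not affine equivariant in finite samples. Later work retains the one-step construction (Fortunati et al., 2020, 2025). We show that (2) has the same limit law without these drawbacks, and we settle the root-$n$ question for increasing scores.

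On the finite sample side, Franks and Moitra (2020) obtained the optimal operator norm rate for Tyler's estimator up to logarithms, which Lau and Ramachandran (2025) removed. These results concern equal weights and are proved by operator scaling. Theorem 3.1 contains their rate as a special case, and is proved by a reflection argument. To our knowledge, no estimator was previously known to combine this distribution-free guarantee with dominance over the sample covariance matrix.

Criterion (2) is modeled on the rank dispersion that Jaeckel (1972) introduced for regression. The geodesic convexity of each $y_i$ is well known (Auderset et al., 2005; Wiesel, 2012). Tyler and Yi (2020) use an ordered sum of log-eigenvalues as a geodesically convex penalty.

We study existence and uniqueness in Section 2, finite sample accuracy in Section 3, efficiency in Section 4 and robustness in Section 5. Section 6 concludes. One technical lemma is proved in the supplementary material.

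Throughout, $\|A\|$ and $|A|_F$ are the operator and Frobenius norms, and $\operatorname{cond}(V)=\lambda_{\max}(V)/\lambda_{\min}(V)$. The space of symmetric matrices with trace zero is $\mathcal H$. All $x_i$ are nonzero. A sample is in *general position* if any $p$ of its members are linearly independent. It is *balanced* if every subspace $E$ with $0<\dim E<p$ contains fewer than $n\dim E/p$ of its members. This is the usual existence condition for Tyler's estimator, and it follows from general position when $n>p$.

## 2 Self-consistent weights

**Definition 2.1.** A *weight rule* $\mathcal W$ assigns to each $y\in\mathbb R^n$ a nonempty convex set $\mathcal W(y)$ of probability vectors, and has a closed graph. A shape matrix $V$ is *self-consistent* if $M_w(V)=0$ for some $w\in\mathcal W(y(V))$.

Set values are allowed so that ties can be handled. We use the following conditions.

**(A1)** *Monotonicity:* $(w-w')^T(y-y')\ge0$ whenever $w\in\mathcal W(y)$ and $w'\in\mathcal W(y')$.

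**(A2)** *Size:* for a constant $B\ge1$, every $w$ produced by the rule satisfies $n^{-1}\sum_i(nw_i-B)_+^2\le B^2/p^2$.

### 2.1 Examples of monotone weights

(i) *Fixed weights.* A constant rule satisfies (A1). Tyler's estimator has $B=1$.

(ii) *Radial weights.* Let $W\ge0$ be bounded, continuous and strictly increasing on $[0,\infty)$, and fix $W^2(0)<b_0<W^2(\infty)$. Put $w_i=W^2(e^{(y_i-s)/2})/(nb_0)$, where $s$ makes the weights sum to one. Then

$$(w-w')^T(y-y')=\sum_i(w_i-w_i')\{(y_i-s)-(y_i'-s')\}\ge0,$$

and (A2) holds with $B=W^2(\infty)/b_0$. This covers the half-space, Mahalanobis and projection depth weights of Majumdar and Chatterjee, evaluated at a Gaussian reference law. The self-consistent shapes are those of M-estimators (Maronna, 1976).

(iii) *Rank weights.* For a probability vector $a$, let $\mathcal W(y)$ be the convex hull of the vectors $(a_{\rho_1},\dots,a_{\rho_n})$, where $\rho$ runs over the rankings of $y$ obtained by breaking ties in all ways. Every ranking of a point sufficiently near $y$ is a ranking of $y$, so the graph is closed. If $a$ is nondecreasing, each $w\in\mathcal W(y)$ maximizes $w^Ty$ over the convex hull of all permutations of $a$. This gives (A1).

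The *normal scores* are given by (2) with $K=K_N$, the quantile function of $\chi^2_p/p$. Although unbounded, they satisfy (A2) with $B=2$ for all $n$ and $p$. Indeed, Jensen's inequality and $(z-p)_+\le z^2/(4p)$ give

$$
\frac{p^2}n\sum_k(na_k-2)_+^2\le\mathbb E(\chi_p^2-2p)_+^2\le\frac{\mathbb E(\chi^2_p-p)^4}{16p^2}=\frac{3(p+4)}{4p}<4 .
$$

All three rules are unchanged when a constant is added to every $y_i$. The resulting shapes are therefore affine equivariant: replacing $x_i$ by $Ax_i$ replaces $V$ by $|\det A|^{-2/p}AVA^T$.

### 2.2 Existence and uniqueness

The geodesics of shape matrices through $V$ are $V_s=V^{1/2}e^{sH}V^{1/2}$ with $H\in\mathcal H$, and the distance is $d(V,V_1)=|H|_F$. A geodesic can be written in this form starting from any of its points. Convexity in $V$ always refers to these curves.

Put $L_w(V)=\sum_iw_iy_i(V)$. Condition (A1) says that

$$
L_w(V)-L_w(V')\ \ge\ L_{w'}(V)-L_{w'}(V')\quad\text{if } w\in\mathcal W(y(V)),\ w'\in\mathcal W(y(V')). \tag{3}
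$$

The next lemma collects standard calculations. We write $w(E)=\sum_{i:x_i\in E}w_i$.

**Lemma 2.2.** *Let $H\in\mathcal H$ have eigenvalues $h_1\le\dots\le h_p$ and orthonormal eigenvectors $e_1,\dots,e_p$. Put $\tilde u_i=S(V^{-1/2}x_i)$ and $E_q=\operatorname{span}(e_1,\dots,e_q)$. At $s=0$,*

$$
\frac{d}{ds}L_w(V_s)=-\operatorname{tr}\{HM_w(V)\},\qquad
\frac{d^2}{ds^2}L_w(V_s)=\sum_{j<k}(h_j-h_k)^2\sum_iw_i(e_j^T\tilde u_i)^2(e_k^T\tilde u_i)^2. \tag{4}
$$

*Thus $L_w$ is convex. It is strictly convex if the observations with positive weight form a balanced sample. Moreover,*

$$
\lim_{s\to\infty}s^{-1}L_w(e^{-sH})=\sum_{q=1}^{p-1}(h_{q+1}-h_q)\{q/p-w(E_q)\}. \tag{5}
$$

*Proof of Lemma 2.2.* Differentiating $y_i(V_s)-y_i(V)=\log\sum_je^{-sh_j}(e_j^T\tilde u_i)^2$ gives (4). The second derivative vanishes only if every $\tilde u_i$ with $w_i>0$ is an eigenvector of $H$. For $H\ne0$ the eigenspaces are proper and their dimensions sum to $p$, so they cannot cover a balanced sample.

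Finally, $y_i(e^{-sH})/s\to h_j$, where $j$ is the least index with $x_i\in E_j$. Summation by parts and $\sum_jh_j=0$ give (5). ∎

**Theorem 2.3.** *Consider rank weights with positive scores $a_1,\dots,a_n$.*

*(a) If $a_1\le\dots\le a_n$, every balanced sample has exactly one self-consistent shape. It is the minimizer of the strictly convex function $D(V)=\sum_ka_ky_{(k)}(V)$.*

*(b) If $\max_ia_i<1/p$ and $a_k>a_{k+1}$ for some $k$, then some sample in general position has two self-consistent shapes.*

*Proof of Theorem 2.3.* (a) The function $D$ is the maximum of $L_w$ over the permutations $w$ of $a$, so it is strictly convex.

Given $H\ne0$, assign the smallest scores to the observations in $E_1$, the next to those in $E_2\setminus E_1$, and so on. If $E_q$ contains $N$ observations, then $w(E_q)=a_1+\dots+a_N\le N/n<q/p$. By (5), $D$ tends to infinity along every geodesic ray from $\mathbb I$. Convexity and compactness of the set of directions show that $\{D\le D(\mathbb I)\}$ is compact. Hence $D$ has a unique minimizer $V$.

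Near $V$, the function $D$ is the maximum of the finitely many smooth $L_w$ given by rankings of $y(V)$. Zero lies in the convex hull of their gradients at $V$, since otherwise a separating direction would decrease them all. By (4), $V$ is self-consistent. Conversely, if $V'$ is self-consistent with weights $w$, then $D\ge L_w\ge L_w(V')=D(V')$ everywhere, so $V'=V$.

(b) The hypothesis forces $n>p$. Take any sample in general position. Let $w=a$, and let $w'$ be $a$ with entries $k$ and $k+1$ exchanged. Both give weight less than $q/p$ to each subspace of dimension $0<q<p$. By Lemma 2.2, $L_w$ and $L_{w'}$ have unique minimizers $V$ and $V'$, and these do not depend on the lengths of the $x_i$. They differ, because $M_w(V)-M_{w'}(V)$ is a nonzero multiple of $\mathbb S(V^{-1/2}x_k)-\mathbb S(V^{-1/2}x_{k+1})\ne0$.

Put $\delta=y_k-y_{k+1}$. Adding $L_w(V')>L_w(V)$ and $L_{w'}(V)>L_{w'}(V')$ gives $\delta(V')>\delta(V)$. Rescale $x_k$ so that $\delta(V)<0<\delta(V')$. Then rescale each $x_i$ with $i\ne k,k+1$ so that it has rank $i$ at both shapes. Both shapes are now self-consistent. ∎

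**Remark.** For any ranking of $y(V)$, the matrix $-M_w(V)$ is a subgradient of $D$ of norm at most one. Computing it costs one step of Tyler's iteration and a sort. Subgradient methods for geodesically convex functions (Zhang and Sra, 2016) therefore apply to (2).

## 3 A finite sample bound for monotone weights

In this section $\mu$ is known, $\Sigma$ is a shape matrix, and

$$X_i=\mu+r_i\Sigma^{1/2}U_i .$$

The $U_i$ are independent and uniform on the unit sphere, and the $r_i$ are arbitrary positive numbers. By conditioning, the radii may also be random, with any joint law independent of the directions.

**Theorem 3.1.** *For every $B\ge1$ there is a constant $C$, depending only on $B$, with the following property. Let the weight rule satisfy (A1) and (A2), let $t\ge0$, and suppose $n\ge C(p+t)$. With probability at least $1-2e^{-t}$ there is exactly one self-consistent shape $\hat V$, and*

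$$
\|\Sigma^{-1/2}\hat V\Sigma^{-1/2}-\mathbb I\|\le C\sqrt{\frac{p+t}{n}} .
$$

*In particular, this holds for the normal scores estimator with a universal constant.*

The rate $\sqrt{p/n}$ cannot be improved even for Gaussian data; see Lau and Ramachandran (2025). For an i.i.d. continuous elliptical sample with unknown center, the theorem can be applied to the differences $X_{2i}-X_{2i-1}$.

The difficulty is that the fitted weights depend on all the directions. For each axis $v$, we compare $\hat V$ with a fit that is forced to have $v$ as an eigenvector. The weights of that fit do not depend on the signs of the $v^TU_i$, and monotonicity keeps the two fits close. This is in the spirit of the leave-one-predictor-out method in regression (El Karoui et al., 2013). The curvature bound below uses the small-ball method (Koltchinskii and Mendelson, 2015).

### 3.1 Curvature for all weights at once

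Fix

$$\eta=\frac1{32B^2},\qquad\beta=\frac{\eta^2}{16},\qquad\kappa=\frac{\beta^2}{8p},\qquad\mathcal C=\{V:\det V=1,\ \operatorname{cond}(V)\le2\}.$$

The set $\mathcal C$ is compact. It is convex because $\log\lambda_{\max}(V^{\pm1})=\sup_{|u|=1}\log u^TV^{\pm1}u$ are convex functions. Along a geodesic in $\mathcal C$ we have $\|dV_s/ds\|\le\|V_s\|\,\|H\|\le2\|H\|$, so

$$\|V-V'\|\le2d(V,V')\qquad(V,V'\in\mathcal C). \tag{6}$$

Let $\mathcal P$ be the compact convex set of probability vectors satisfying the inequality in (A2). Its members satisfy $(n\sum_iw_i^2)^{1/2}\le B+B/p\le2B$. Hence, for any index set $I$,

$$\sum_{i\in I}w_i\le2B\sqrt{|I|/n}. \tag{7}$$

Call a sample *well spread* if, for every unit vector $u$, at most $\eta n$ indices satisfy $p\{u^TS(x_i)\}^2<\beta$.

**Lemma 3.2.** *(a) Suppose $n\ge C(p+t)$ for a sufficiently large $C=C(B)$. With probability at least $1-e^{-t}$, for every unit vector $u$ at most $3\eta n/4$ indices satisfy $p(u^TU_i)^2<4\beta$.*

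*(b) For a well spread sample, the second derivative in (4) is at least $\kappa|H|_F^2$ for all $V\in\mathcal C$, $H\in\mathcal H$ and $w\in\mathcal P$.*

*Proof of Lemma 3.2.* (a) For $0\le z\le1$ we have $\mathbb P(\sqrt p\,|u^TU_1|<z)\le z$. For $p\ge3$ this holds because the density of $\sqrt p\,u^TU_1$ is at most $(2\pi)^{-1/2}$. For $p=2$ the probability is $(2/\pi)\arcsin(z/\sqrt2)$. Each slab in the statement thus has probability at most $\eta/2$.

Slabs are intersections of two half-spaces, so they have VC dimension $O(p)$. With probability at least $1-e^{-t}$, their empirical and true probabilities differ uniformly by at most a universal multiple of $\sqrt{(p+t)/n}$ (Vershynin, 2018, Theorem 8.3.23, with the bounded differences inequality). This is at most $\eta/4$ for large $C$.

(b) Put $u_j=S(V^{-1/2}e_j)$. Since $\operatorname{cond}(V)\le2$, we have $(e_j^T\tilde u_i)^2\ge\{u_j^TS(x_i)\}^2/2$. For each pair $j<k$, the product $(e_j^T\tilde u_i)^2(e_k^T\tilde u_i)^2$ is therefore at least $\beta^2/(4p^2)$ outside a set of at most $2\eta n$ indices. By (7) that set has weight at most $1/2$. The claim follows from $\sum_{j<k}(h_j-h_k)^2=p|H|_F^2$. ∎

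### 3.2 The reflection argument

*Proof of Theorem 3.1.* A linear change of coordinates reduces the problem to $\Sigma=\mathbb I$, so that $x_i=r_iU_i$.

*Step 1: constrained fits.* The sample is almost surely in general position. By (7), each $w\in\mathcal P$ has at least $n/(4B^2)>p$ positive entries. So $L_w$ is strictly convex, and on any compact convex set of shapes it has a unique minimizer $V(w)$, which is continuous in $w$. Kakutani's fixed point theorem, applied to $w\mapsto\mathcal W(y(V(w)))$ on $\mathcal P$, gives a $w$ with $w\in\mathcal W(y(V(w)))$. Let $(\hat V,\hat w)$ be such a pair for the set $\mathcal C$.

Fix a unit vector $v$, and put $P=\mathbb I-vv^T$ and $Q=\mathbb I-2vv^T$. Let $(V',w')$ be such a pair for the compact convex set

$$\mathcal C_v=\{V\in\mathcal C:QVQ=V\}.$$

On $\mathcal C_v$, the function $y_i$ depends on $U_i$ only through $(|v^TU_i|,PU_i)$. Let $\mathcal F_v$ be the $\sigma$-field generated by these variables. The set of eligible pairs is compact and has a closed graph in these variables. Choosing its lexicographically smallest member makes $(V',w')$ measurable with respect to $\mathcal F_v$. Given $\mathcal F_v$, the signs of the $v^TU_i$ are independent and symmetric.

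*Step 2: comparison of the fits.* Suppose that the sample is well spread. The function

$$\bar L(V)=\tfrac12\{L_{w'}(V)+L_{w'}(QVQ)\}$$

is strictly convex and invariant under $V\mapsto QVQ$. Its minimizer over $\mathcal C$ therefore lies in $\mathcal C_v$, where $\bar L=L_{w'}$. So this minimizer is $V'$.

Write $\hat V=V'^{1/2}e^HV'^{1/2}$, $d=|H|_F$ and $M=M_{w'}(V')$. The derivative of $\bar L$ at $V'$ towards $\hat V$ is nonnegative, which means $-\operatorname{tr}\{H(M+QMQ)\}\ge0$. Since $(M-QMQ)/2=PMvv^T+vv^TMP$,

$$-\operatorname{tr}(HM)\ge-\tfrac12\operatorname{tr}\{H(M-QMQ)\}\ge-\sqrt2\,|PMv|\,d .$$

Now $\hat V$ minimizes $L_{\hat w}$ over $\mathcal C$. By (3) and Lemma 3.2(b),

$$0\ge L_{\hat w}(\hat V)-L_{\hat w}(V')\ge L_{w'}(\hat V)-L_{w'}(V')\ge-\sqrt2\,|PMv|\,d+\tfrac12\kappa d^2 .$$

Thus $d\le2\sqrt2\,|PMv|/\kappa$.

The matrix $V'$ commutes with $P$, and $V'v=\lambda v$ for some $\lambda$. Consequently

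$$PMv=\frac{\lambda_{\max}(V')}{p\sqrt\lambda}\,V'^{-1/2}\xi_v,\qquad\xi_v=p\sum_iw_i'c_i\,(v^TU_i)\,PU_i,$$

where $c_i=\{\lambda_{\max}(V')\,U_i^TV'^{-1}U_i\}^{-1}\in(0,1]$ is $\mathcal F_v$-measurable. In particular $|PMv|\le2|\xi_v|/p$. Since $PV'v=0$, inequality (6) gives

$$|P\hat Vv|\le2d\le64\sqrt2\,\beta^{-2}|\xi_v|. \tag{8}$$

*Step 3: the size of $\xi_v$.* This step does not assume that the sample is well spread. Fix a unit vector $u\perp v$ and put $z_i=p(v^TU_i)(u^TU_i)$. Since $|z_i|\le p/2$, condition (A2) gives

$$nw_i'c_i|z_i|\le B|z_i|+b_i,\qquad b_i=\frac p2(nw_i'-B)_+,\qquad\sum_ib_i^2\le\frac{nB^2}4 .$$

We have $\cosh(x+y)\le(\cosh2x\,\cosh2y)^{1/2}\le e^{y^2}\cosh2x$. Therefore

$$\mathbb E[e^{\theta nu^T\xi_v}\mid\mathcal F_v]=\prod_i\cosh(\theta nw_i'c_i|z_i|)\le e^{n\theta^2B^2/4}\prod_i\cosh(2\theta Bz_i).$$

The right side no longer involves the weights.

If $N$ is standard Gaussian in $\mathbb R^p$, then $\mathbb E[N_1N_2\mid S(N)]$ has the law of $z_i$. Jensen's inequality gives $\mathbb E\cosh(xz_i)\le(1-x^2)^{-1/2}\le e^{x^2}$ for $|x|\le1/2$. Hence

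$$\mathbb Ee^{\theta nu^T\xi_v}\le e^{5n\theta^2B^2}\qquad(0\le\theta\le1/(4B)).$$

For $s\le n/16$, take $\theta=B^{-1}\sqrt{s/n}$ to get $\mathbb P(u^T\xi_v>6B\sqrt{s/n})\le e^{-s}$. A $1/2$-net of the unit sphere of $v^\perp$ then yields

$$\mathbb P\big(|\xi_v|>12B\sqrt{s/n}\big)\le5^pe^{-s}. \tag{9}$$

*Step 4: from axes to the operator norm.* Let $\mathcal N$ be a $1/6$-net of the unit sphere with at most $13^p$ points, and take $s=t+p\log65$. By Lemma 3.2(a) and (9), with probability at least $1-2e^{-t}$ the sample is well spread and $|\xi_v|\le12B\sqrt{s/n}$ for all $v\in\mathcal N$.

Put $\omega=\{\lambda_{\max}(\hat V)-\lambda_{\min}(\hat V)\}/2$ and $A=\hat V-\{\lambda_{\min}(\hat V)+\omega\}\mathbb I$, so that $\|A\|=\omega$. The normalized sum $v_0$ of orthonormal top and bottom eigenvectors satisfies $|Av_0|=\omega$ and $v_0^TAv_0=0$. For $v\in\mathcal N$ within $1/6$ of $v_0$,

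$$|P\hat Vv|=|PAv|\ge|Av|-|v^TAv|\ge\tfrac56\omega-\tfrac13\omega=\tfrac12\omega .$$

As $\det\hat V=1$, we have $\|\hat V-\mathbb I\|\le2\omega$. So (8) gives $\|\hat V-\mathbb I\|\le C_1\sqrt{(p+t)/n}$, with $C_1$ depending only on $B$.

For large $C$ this bound is at most $1/4$. Then $\operatorname{cond}(\hat V)\le5/3$, so the constraint is inactive and $M_{\hat w}(\hat V)=0$. Thus $\hat V$ is self-consistent. If $V\ne\hat V$ were self-consistent with weights $w$, then (3) and strict convexity would give

$$0\ge L_w(V)-L_w(\hat V)\ge L_{\hat w}(V)-L_{\hat w}(\hat V)>0,$$

which is impossible. ∎

The same comparison shows that approximate solutions of (1) are close to each other. We use this in the next two sections.

**Lemma 3.3.** *Assume (A1), (A2) and a well spread sample. Let $w\in\mathcal W(y(V))$ and $w'\in\mathcal W(y(V'))$, where $\operatorname{cond}(V')\le5/3$. Then*

$$\tfrac12\kappa\min\{d(V,V'),1/8\}\le|M_w(V)|_F+|M_{w'}(V')|_F .$$

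*Proof of Lemma 3.3.* Put $d=d(V,V')$. Since $(5/3)e^{\sqrt2/8}<2$, the ball of radius $1/8$ about $V'$ lies in $\mathcal C$. By Lemma 3.2(b) and convexity, the right side of (3) is at least $-|M_{w'}(V')|_F\,d+\frac12\kappa d\min(d,1/8)$. By convexity, its left side is at most $|M_w(V)|_F\,d$. ∎

## 4 Asymptotic efficiency of rank weights

We now fix $p$ and allow the center to be estimated. Let $Z_i=\Sigma^{-1/2}(X_i-\mu)=R_iU_i$ be i.i.d., with $R_i=|Z_i|$. We assume the following.

**(B1)** The function $K$ is positive, nondecreasing and locally Lipschitz on $(0,1)$, with $\int K=1$ and $\int K^2<\infty$.

**(B2)** The vector $Z_1$ has density $f(|z|)$, where $f$ is positive and continuously differentiable on $(0,\infty)$. With $\varphi=-f'/f$, we have $\mathbb E(1+R^2)\varphi^2(R)<\infty$.

**(B3)** The location estimator satisfies $\hat\mu-\mu=O_P(n^{-1/2})$, and with probability tending to one it differs from every observation.

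Let $G$ and $g$ be the distribution function and density of $R$. Define

$$\psi(z)=K(G(|z|))\{\mathbb S(z)-p^{-1}\mathbb I\},\qquad\Delta_n=n^{-1/2}\sum_i\psi(Z_i),\qquad J=\mathbb E\,K(G(R))\,R\varphi(R).$$

The derivative $(rg)'=(p-r\varphi)g$ is integrable. So $rg(r)$ has limits at $0$ and $\infty$, and these vanish because $g$ is integrable. It follows that $\mathbb E[\{R\varphi(R)-p\}1_{R>r}]=rg(r)$. By Fubini's theorem,

$$J=p+\int_0^\infty rg(r)\,d(K\circ G)(r)\ \ge\ p. \tag{10}$$

**Theorem 4.1.** *Assume (B1)–(B3).*

*(a) The estimator $\hat V_K$, computed from the $X_i-\hat\mu$, satisfies*

$$\sqrt n\,(\Sigma^{-1/2}\hat V_K\Sigma^{-1/2}-\mathbb I)=\frac{p(p+2)}J\,\Delta_n+o_P(1). \tag{11}$$

*(b) Let $w(V)$ be the rank weights at $V$, with ties broken arbitrarily. Any estimator that minimizes $|M_{w(V)}(V)|_F$ to within $o_P(n^{-1/2})$ also satisfies (11).*

*(c) Suppose instead that $\mu$ is known and the weights are frozen at their population values $w_i\propto K(G(R_i))$. Then the solution of (1) satisfies (11) with $J$ replaced by $p$.*

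The proof needs asymptotic linearity only at fixed local shapes. Take $\mu=0$ and $\Sigma=\mathbb I$. For $b\in\mathbb R^p$ and $H\in\mathcal H$, let $T_n(b,H)=\sqrt n\,M_w(e^{H/\sqrt n})$, computed from the sample $X_i-b/\sqrt n$ with its rank weights at that shape. Put $\gamma=J/\{p(p+2)\}$.

**Lemma 4.2.** *Under (B1) and (B2), for each $H\in\mathcal H$ and $c<\infty$,*

$$\sup_{|b|\le c}|T_n(b,H)-\Delta_n+\gamma H|_F=o_P(1).$$

*The supremum covers all treatments of ties, and omits the values of $b$ at which a centered observation vanishes.*

The pointwise form of this lemma is due to Hallin, Oja and Paindaveine (2006). We give a full proof in the supplementary material.

*Proof of Theorem 4.1.* Take $\mu=0$ and $\Sigma=\mathbb I$. Almost surely, no affine subspace of dimension $q<p$ contains more than $q+1$ observations. The centered sample is thus balanced for $n>2p$, and $\hat V_K$ is well defined.

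Condition (A2) holds with $B=2p\|K\|_2$. Also $|S(X_i-\hat\mu)-U_i|\le2|\hat\mu|/R_i$, which is at most $\sqrt{\beta/p}$ for all but $o_P(n)$ indices. By Lemma 3.2(a), the centered sample is well spread with probability tending to one.

Fix $\epsilon>0$. Since $\Delta_n$ is tight, there is a finite subset of $\mathcal H$ that, with probability at least $1-\epsilon$, contains an $H$ with $|H-\Delta_n/\gamma|_F\le\epsilon$. For this $H$, Lemma 4.2 gives $|T_n(\sqrt n\hat\mu,H)|_F\le\gamma\epsilon+o_P(1)$. The estimators $V$ in (a) and (b) then both satisfy $\sqrt n\,|M_w(V)|_F\le\gamma\epsilon+o_P(1)$. By Lemma 3.3,

$$\sqrt n\,d(V,e^{H/\sqrt n})\le4\gamma\epsilon/\kappa+o_P(1).$$

Since $\epsilon$ is arbitrary, (6) gives (11).

For (c), condition on the radii. The rule is constant and satisfies (A2), with the same $B$, with probability tending to one. A solution exists by Theorem 3.1. The derivative of $\mathbb S(e^{-sH/2}U)$ at zero is

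$$(U^THU)UU^T-\tfrac12(HUU^T+UU^TH),$$

whose mean is $-H/(p+2)$. A Taylor expansion, uniform in $U$, and the law of large numbers give

$$\sqrt n\,M_w(e^{H/\sqrt n})=\Delta_n-H/(p+2)+o_P(1).$$

The preceding argument now applies with $\gamma=1/(p+2)$. ∎

**Remark.** Hallin, Oja and Paindaveine use scores proportional to $K(k/(n+1))$. The step function with these values converges to $K$ in $L^2$ and has squared norm at most $2\int K^2$, so the proofs apply to those scores too. Part (b) thus answers their root-$n$ question under (B1)–(B3).

All these estimators have the same Gaussian limit up to a scalar, and so does the shape of the sample covariance matrix when $\mathbb ER^4<\infty$. Relative efficiencies, for the shape and for its eigenvectors, are therefore ratios of the limiting variance $\sigma^2$ of an off-diagonal entry. Each off-diagonal entry of $\psi(Z)$ has variance $\int K^2/\{p(p+2)\}$, so

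$$
\sigma^2_K=\frac{p(p+2)}{J^2}\int K^2,\qquad
\sigma^2_{\rm frozen}=\frac{p+2}p\int K^2,\qquad
\sigma^2_{\rm Tyler}=\frac{p+2}p,\qquad
\sigma^2_{\rm cov}=\frac{p\,\mathbb ER^4}{(p+2)(\mathbb ER^2)^2}.
$$

**Corollary 4.3.** *Assume (B1)–(B3). If $K$ is not constant, then $\sigma^2_{\rm frozen}$ exceeds both $\sigma^2_{\rm Tyler}$ and $\sigma^2_K$. If $\mathbb ER^4<\infty$, then $\sigma^2_{K_N}\le\sigma^2_{\rm cov}$, with equality only at Gaussian distributions.*

*Proof of Corollary 4.3.* For nonconstant $K$ we have $\int K^2>1$, and $J>p$ by (10). For normal scores, $\int K_N^2=(p+2)/p$. The Chernoff–Savage inequality of Paindaveine (2006) states, in our notation, that

$$J^2\ge\frac{(p+2)^3(\mathbb ER^2)^2}{p\,\mathbb ER^4},$$

with equality only in the Gaussian case. This is the second claim. ∎

At a bivariate Gaussian distribution, the population normal score weights have efficiency $1/4$, equal weights have efficiency $1/2$, and self-consistent normal score weights have efficiency $1$. The integral in (10) is the derivative term in the efficiency formula of Majumdar and Chatterjee (2019, Theorem 4.1). Part (c) shows that this term is absent when the true weights are supplied.

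## 5 Robustness of rank weights

We return to a known center. For $K$ as in (2), let

$$\tau(\epsilon)=\int_{1-\epsilon}^1K,\qquad\epsilon^*=\tau^{-1}(1/p).$$

The function $\tau$ is concave and strictly increasing, with $\tau(\epsilon)\ge\epsilon$. Any $m$ observations have total rank weight at most $\tau(m/n)$. The next result identifies $\epsilon^*$ as the breakdown point, to within one observation.

**Theorem 5.1.** *Take a sample in general position, and replace $m$ of its members by arbitrary nonzero vectors.*

*(a) If $m+1<n\epsilon^*$, then $\hat V_K$ exists, is unique, and stays in a compact set of shapes over all replacements.*

*(b) If $m>n\epsilon^*$, no compact set contains a self-consistent shape for every replacement.*

*Proof of Theorem 5.1.* (a) A subspace $E$ of dimension $0<q<p$ contains at most $m+q\le q(m+1)<qn/p$ members of a corrupted sample, which is therefore balanced. Every $w$ in the convex hull of the permutations of $a$ satisfies

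$$w(E)\le\tau\big(q(m+1)/n\big)\le q\,\tau\big((m+1)/n\big)<q/p. \tag{12}$$

Suppose that a sequence of corrupted samples has estimates $e^{-s_jH_j}$, with $|H_j|_F=1$ and $s_j\to\infty$, and weights $w^{(j)}$. Each estimate minimizes its own $L_{w^{(j)}}$. By convexity,

$$\sum_iw_i^{(j)}\log\{S(x_i^{(j)})^Te^{sH_j}S(x_i^{(j)})\}\le0\qquad(0\le s\le s_j).$$

Pass to a subsequence along which the replaced indices are fixed and the signs, weights and $H_j$ converge. In the limit the inequality holds for all $s\ge0$. But the limiting signs and weights still satisfy (12), so the slope (5) is positive. This is a contradiction.

(b) Place all $m$ replacements at $ru$, where $u$ is a fixed unit vector. For large $r$ they occupy the top $m$ ranks at every $V$ in a given compact set. With $\tilde u=S(V^{-1/2}u)$, this gives $\tilde u^TM_w(V)\tilde u\ge\tau(m/n)-1/p>0$. So no such $V$ is self-consistent. ∎

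For normal scores, $\epsilon^*=\mathbb P(\chi^2_p>c)$, where $c$ solves $\mathbb P(\chi^2_{p+2}>c)=1/p$. This is approximately $0.187$, $0.098$ and $0.046$ for $p=2$, $4$ and $10$. Tyler's estimator has breakdown point $1/p$ (Dümbgen and Tyler, 2005). For each $\delta>0$,

$$1/p=\tau(\epsilon^*)\le(1+\delta)\epsilon^*+\delta^{-3}\mathbb E(\chi_p^2/p-1)^4=(1+\delta)\epsilon^*+O(p^{-2}).$$

Hence $p\epsilon^*\to1$. In high dimension, full Gaussian efficiency costs a vanishing fraction of Tyler's breakdown point.

The bound of Theorem 3.1 also extends to adversarial contamination.

**Proposition 5.2.** *In the setting of Theorem 3.1, use the rank weights of (2) and enlarge $C=C(B)$ if necessary. With probability at least $1-2e^{-t}$, every replacement of $m$ centered observations by nonzero vectors, with $Cp\,\tau(m/n)\le1$, gives an estimate $\tilde V$ satisfying*

$$\|\Sigma^{-1/2}\tilde V\Sigma^{-1/2}-\mathbb I\|\le C\Big\{\sqrt{(p+t)/n}+p\,\tau(m/n)\Big\}.$$

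*Proof of Proposition 5.2.* Take $\Sigma=\mathbb I$, write $\tau=\tau(m/n)$, and work on the event used for Theorem 3.1. We have $m/n\le\tau\le1/(Cp)$. For large $C$ the corrupted sample is thus balanced, and it is well spread by Lemma 3.2(a).

Consider a ranking of the clean sample at its estimate $\hat V$. Choose a ranking of the corrupted sample at $\hat V$ that orders the retained observations in the same way. In both, the $j$th retained observation has rank between $j$ and $j+m$. The retained weights therefore change in total by at most $\sum_{j\le n-m}(a_{j+m}-a_j)\le\tau$. The other $m$ observations carry weight at most $\tau$ in each sample.

Averaging over the rankings that make up $\hat w$ gives rank weights $w'$ for the corrupted sample with $|M_{w'}(\hat V)|_F\le3\tau$. For large $C$ we have $6\tau/\kappa<1/8$, so Lemma 3.3 gives $d(\tilde V,\hat V)\le6\tau/\kappa$. Now apply (6). ∎

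## 6 Conclusions

Weights that increase with peripherality can be computed from the estimate they produce. This preserves the optimal finite sample rate at every elliptical distribution, and it yields an efficiency gain that the population weights do not. With normal scores, the single convex criterion (2) gives exact affine equivariance, the optimal rate, asymptotic dominance over the sample covariance matrix, and a positive breakdown point.

We have not optimized the constant in Theorem 3.1. The breakdown results assume a known center, and the efficiency results are for fixed $p$.

## References

Auderset, C., Mazza, C., and Ruh, E. A. (2005). Angular Gaussian and Cauchy estimation. *Journal of Multivariate Analysis*, 93:180–197.

Dümbgen, L. and Tyler, D. E. (2005). On the breakdown properties of some multivariate M-functionals. *Scandinavian Journal of Statistics*, 32:247–264.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C., and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences*, 110:14557–14562.

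Fortunati, S., Delmas, J.-P., and Ollila, E. (2025). Nuisance parameters and elliptically symmetric distributions: a geometric approach to parametric and semiparametric efficiency. arXiv:2506.23213.

Fortunati, S., Renaux, A., and Pascal, F. (2020). Robust semiparametric efficient estimators in elliptical distributions. arXiv:2002.02239.

Franks, C. and Moitra, A. (2020). Rigorous guarantees for Tyler's M-estimator via quantum expansion. *Conference on Learning Theory*.

Hallin, M., Oja, H., and Paindaveine, D. (2006). Semiparametrically efficient rank-based inference for shape II. Optimal R-estimation of shape. *The Annals of Statistics*, 34:2757–2789.

Jaeckel, L. A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. *The Annals of Mathematical Statistics*, 43:1449–1458.

Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. *International Mathematics Research Notices*, 2015:12991–13008.

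Lau, L. C. and Ramachandran, A. (2025). Optimal bounds for Tyler's M-estimator for elliptical distributions. arXiv:2510.13751.

Majumdar, S. and Chatterjee, S. (2019). On weighted multivariate sign functions. arXiv:1905.02700.

Maronna, R. A. (1976). Robust M-estimators of multivariate location and scatter. *The Annals of Statistics*, 4:51–67.

Paindaveine, D. (2006). A Chernoff–Savage result for shape: on the non-admissibility of pseudo-Gaussian methods. *Journal of Multivariate Analysis*, 97:2206–2220.

Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. *The Annals of Statistics*, 15:234–251.

Tyler, D. E. and Yi, M. (2020). Lassoing eigenvalues. *Biometrika*, 107:397–414.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wiesel, A. (2012). Geodesic convexity and covariance estimation. *IEEE Transactions on Signal Processing*, 60:6182–6189.

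Zhang, H. and Sra, S. (2016). First-order methods for geodesically convex optimization. *Conference on Learning Theory*.

## Supplementary material

### A Proof of Lemma 4.2

It suffices to treat individual rankings. Writing $T_n$ as $\sqrt n\sum_ia_{\rho_i}\{\mathbb S(\cdot)-\mathbb I/p\}$ makes $T_n$, $\Delta_n$ and $\gamma$ linear in $K$. In this proof we therefore allow $K\ge0$ and drop the condition $\int K=1$. Steps 1 and 2 follow the classical arguments of Hájek and Le Cam.

*Step 1: the true parameter.* Given the radii, $T_n(0,0)-\Delta_n$ is a sum of independent centered matrices. Its conditional mean square is at most

$$\frac1n\sum_k\{na_k-K(G(R_{(k)}))\}^2\le\sum_k\int_{(k-1)/n}^{k/n}\{K(u)-K(G(R_{(k)}))\}^2du .$$

The right side is the squared $2$-Wasserstein distance between the law of $K(G(R))$ and its empirical version. It tends to zero almost surely, because $\int K^2<\infty$. So $T_n(0,0)=\Delta_n+o_P(1)$.

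*Step 2: fixed $(b,H)$.* Let $\mathbb P_s$ have density $f(|z_s(x)|)$, where $z_s(x)=e^{-sH/2}(x-sb)$. Off the null set $\mathbb Rb$, the square root of this density is continuously differentiable in $s$. Writing $z_s=RU$, the score is

$$\varphi(R)\{U^Te^{-sH/2}b+\tfrac12R\,U^THU\}.$$

By (B2), the Fisher information is finite and continuous in $s$. The family is therefore differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6), and $\mathbb P_0^n$ and $\mathbb P_{1/\sqrt n}^n$ are mutually contiguous.

Consequently, any $o_P(1)$ statement about a function of the sample remains true under $\mathbb P_0$ when each $X_i$ is replaced by $z_{1/\sqrt n}(X_i)$. We call this *transfer*. With $\psi_n=\psi\circ z_{1/\sqrt n}$, transfer of Step 1 gives

$$T_n(b,H)=n^{-1/2}\sum_i\psi_n(X_i)+o_P(1).$$

Let $\ell$ be the score at zero, $q_n=(d\mathbb P_{1/\sqrt n}/d\mathbb P_0)^{1/2}$ and $\chi_n=\psi_nq_n$. In $L^2(\mathbb P_0)$ we have $\sqrt n(q_n-1)\to\ell/2$. We also have $\chi_n\to\psi$, because affine changes of variable act continuously on $\psi\sqrt f\in L^2(dx)$. Since $\mathbb E\chi_nq_n=0$, it follows that $\sqrt n\,\mathbb E\chi_n\to-\frac12\mathbb E\psi\ell$. By Chebyshev's inequality,

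$$n^{-1/2}\sum_i\chi_n(X_i)=\Delta_n-\tfrac12\mathbb E\psi\ell+o_P(1).$$

The $L^2$ convergence of $\sqrt n(q_n-1)$ implies $\max_i|q_n(X_i)-1|=o_P(1)$. Also $\chi_n\sqrt n(q_n-1)\to\psi\ell/2$ in $L^1$. Therefore

$$n^{-1/2}\sum_i(\psi_n-\chi_n)(X_i)=-\frac1n\sum_i\frac{\chi_n\sqrt n(q_n-1)}{q_n}(X_i)=-\tfrac12\mathbb E\psi\ell+o_P(1).$$

The term of $\ell$ involving $b$ is odd in $U$, and $\mathbb E(U^THU)UU^T=2H/\{p(p+2)\}$. So $\mathbb E\psi\ell=\gamma H$, and

$$T_n(b,H)=\Delta_n-\gamma H+o_P(1). \tag{13}$$

*Step 3: oscillation in the center.* We have $g'=\{(p-1)/r-\varphi\}g$. Integrating over $(r_0,1)$ gives

$$(p-1)\int_{r_0}^1\frac{g(r)}r\,dr\le g(1)+\mathbb E|\varphi(R)|,$$

so $\mathbb ER^{-1}<\infty$. Hence $g'$ is integrable and $g(0+)=0$. Extended by zero, $g$ is bounded and absolutely continuous on $\mathbb R$, and $-g'\le|\varphi|g$. For bounded measurable $\phi\ge0$ and $s<s'$, it follows that

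$$\mathbb E\phi(R+s')-\mathbb E\phi(R+s)\le\int_s^{s'}\mathbb E\{\phi(R+u)|\varphi(R)|\}\,du. \tag{14}$$

Fix $\delta>0$ and put $\varepsilon=2\delta/\sqrt n$. For $|b|\le\delta$, the rank of $|X_i-b/\sqrt n|$ lies between

$$\rho_i^-=1+\#\{j\ne i:R_j<R_i-\varepsilon\}\quad\text{and}\quad\rho_i^+=1+\#\{j\ne i:R_j\le R_i+\varepsilon\}.$$

Moreover $|\mathbb S(x-x')-\mathbb S(x)|_F\le4|x'|/|x|$. The scores increase with $R_i$ while $R_i^{-1}$ decreases, so Chebyshev's sum inequality gives

$$\sup_{|b|\le\delta}|T_n(b,0)-T_n(0,0)|_F\le\Xi_n(\delta):=\sqrt n\sum_i(a_{\rho_i^+}-a_{\rho_i^-})+\frac{4\delta\int K}n\sum_iR_i^{-1}.$$

We bound $\Xi_n$ in two ways. First suppose that $K$ is Lipschitz, so that $a_{k+1}-a_k=O(n^{-2})$ uniformly in $k$. Asymptotic equicontinuity of the empirical process of the radii gives $\max_i(\rho_i^+-\rho_i^-)\le2n\varepsilon\sup g+o_P(\sqrt n)$. Thus

$$\Xi_n(\delta)\le C'\delta+o_P(1), \tag{15}$$

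where $C'$ does not depend on $\delta$.

For general $K$, put $\phi(r)=n\,\mathbb Ea_{1+{\rm Bin}(n-1,G(r))}$. This function is nondecreasing, and $\sup\phi\le\sqrt n\|K\|_2$. A binomial count with a uniform success probability is uniform, so $\mathbb E\phi^2(R)\le n\sum_ka_k^2\le\|K\|_2^2$.

Let $\nu^2=\mathbb E\phi^2(R+\varepsilon)$ and $\iota^2=\mathbb E\varphi^2(R)$. Applying (14) to $\phi^2$ gives $\nu^2\le\|K\|_2^2+2\delta\iota\|K\|_2\,\nu$, so $\nu\le(1+2\delta\iota)\|K\|_2$. The first term of $\Xi_n(\delta)$ has mean $\sqrt n\,\mathbb E\{\phi(R+\varepsilon)-\phi(R-\varepsilon)\}$, which is at most $4\delta\iota\nu$ by (14). Therefore

$$\mathbb E\,\Xi_n(\delta)\le C_\delta\|K\|_2, \tag{16}$$

where $C_\delta$ depends on neither $n$ nor $K$.

*Step 4: uniformity.* First take $H=0$ and $K$ Lipschitz. Cover $\{|b|\le c\}$ by finitely many balls of radius $\delta$. Apply (13) at their centers, and transfer (15) to each center. Letting $\delta\to0$ proves the lemma in this case.

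For general $K$, write $K=K_1+K_2$, where

$$K_2(u)=\int_{(0,u]}1\{v\notin[\alpha,1-\alpha]\}\,dK(v).$$

Both parts are nonnegative and nondecreasing, $K_1$ is Lipschitz, and $\|K_2\|_2\to0$ as $\alpha\to0$. By Step 1 and (16) with $\delta=c$, the contribution of $K_2$ can be made arbitrarily small in probability. This proves the lemma for $H=0$ and every $c$.

Finally, transfer the statement $\sup_{|b|\le2c}|T_n(b,0)-T_n(0,0)|_F=o_P(1)$ to the parameter $(0,H)$. Since $\|e^{-H/(2\sqrt n)}\|\le2$ for large $n$, we obtain $\sup_{|b|\le c}|T_n(b,H)-T_n(0,H)|_F=o_P(1)$. Together with (13) at $b=0$, this completes the proof. ∎
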